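# Which Reference Law? A Classification of the Targets for Which Self-Supervised Distribution Matching Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distribution Matching (DM) aligns augmented views while forcing their representations to follow a prescribed reference law. We determine which reference laws guarantee transfer. Call a reference safe if optimal encoders make the classes linearly separable whenever augmentations preserve labels and views within each class overlap. Among laws built from atoms and densities on submanifolds, the safe references are exactly the mixtures of uniform laws on mutually equidistant helical arcs along which distance increases. The Gaussian, spherical and cluster references in current use are not safe. Each admits such a problem on which every optimal encoder leaves any prescribed probe class of finite VC dimension arbitrarily close to chance. Replacing each cluster by a circular arc in its own plane gives a safe reference. For all safe references we bound classification error by excess DM risk, without an identifiability assumption or knowledge of the number or sizes of the classes.

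## 1 INTRODUCTION

Self-supervised learning uses unlabelled data to find a representation on which a simple classifier can later be fitted. Aligning two views of one observation supplies invariance, and a second ingredient must prevent collapse. Distribution Matching (Jiao et al., 2025) takes that ingredient to be an explicit reference law for the representation. Choosing the reference then becomes the central design decision. Proposals include concentrated clusters around orthogonal directions (Jiao et al., 2025), the isotropic Gaussian (Balestriero and LeCun, 2025) and the uniform law on a sphere (Wang and Isola, 2020; Nicollier et al., 2026a).

A reference law prescribes where the representations lie, but not which observations go where. The guarantees for DM and its flow-based successor (Jiao et al., 2026) fill this gap with an identifiability assumption: the learned encoder must pair classes with reference components, up to a multiple of the matching error. Their main theorems also use one component per class, although the experiments of Jiao et al. (2025) favour many more. This leaves open whether any reference, chosen without knowledge of the task, makes the objective itself separate the classes.

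We show that such references exist, and find all of them within a broad class. They are one-dimensional. Two classes that are interleaved on a line segment can be slid apart without changing the uniform law and without lengthening any within-class distance. Alignment therefore rewards separating them. In two or more dimensions the classes can interlock, so that separating them would stretch some pairs of views. The sliding argument survives on unions of equidistant helical arcs, and we prove that every other reference fails.

### 1.1 Contributions

(a) **A classification of reference laws.** Theorem 1 identifies the safe references. For any other reference, neither a richer probe of finite VC dimension nor a favourable choice among minimisers restores the guarantee.

(b) **Chance-level failure of the standard references.** Theorem 2 shows that the worst-case error is at least half of the reference mass that does not lie on curves. This equals $1/2$ for the usual Gaussian, spherical and cluster references. On the same problems, matching only the mean and covariance gives zero error.

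(c) **A guarantee without identifiability.** Theorem 3 bounds the linear-probe error for every safe reference. The number and weights of its components may be unrelated to the classes, and the DM risk need not be close to zero.

### 1.2 Related work

Balestriero and LeCun (2025) and Nicollier et al. (2026a) select the Gaussian and the sphere, respectively, by minimising the worst-case bias of downstream estimators. They treat the downstream target as a regular function of the representation. We ask whether training makes it one. Klindt et al. (2026) and Nicollier et al. (2026b) characterise linear recovery of latent variables under exact matching, when the reference equals the latent law and positive pairs follow specified dynamics. Here the reference is fixed before the data law is known.

Assran et al. (2022) show that a uniform cluster prior can suppress imbalanced semantic features. For Gaussian regularisers, Xu (2026) gives counterexamples in which global optima retain nuisance variation, and Das and Chaudhari (2026) describe a conflict with alignment. These works concern particular references. HaoChen et al. (2021) prove linear-probe guarantees for a spectral loss, which does not prescribe the representation law.

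Our proofs draw on several older ideas. Curves whose chord length depends only on the parameter difference are the screw lines of von Neumann and Schoenberg (1941). The sliding argument is a continuous form of the elementary fact that an optimal linear arrangement of a graph can place its components consecutively; see Díaz et al. (2002) for layout problems. The minimax passage from weighted costs to a random map is in the spirit of Alon et al. (1995). The rigidity step is related to Lipschitz–volume rigidity (Basso et al., 2022).

## 2 METHODOLOGY

### 2.1 Statistical setting

A *problem* consists of a pair of views $(X_1,X_2)$ in a standard Borel space $\mathcal X$ and a measurable label $y:\mathcal X\to\{1,\ldots,K\}$. The views are conditionally i.i.d. given a source observation, and their common law $P$ is atomless. Write
$$\alpha=\mathbb P\{y(X_1)\ne y(X_2)\}.$$
The problem has *overlap* $\kappa\in(0,1]$ if
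$$\mathbb P(X_1\in dx,\,X_2\in dx')\ \ge\ \kappa\,\mathbf 1\{y(x)=y(x')\}\,P(dx)P(dx').\tag{1}$$
It is *clean* if $\alpha=0$ and (1) holds for some $\kappa>0$. In a clean problem the classes are exactly the connected components of the augmentation graph.

### 2.2 Distribution Matching

Let $\nu$ be a reference law on $\mathbb R^m$ with finite second moment. An encoder is a measurable map $f:\mathcal X\to\mathbb R^m$, and
$$\mathcal L_{\rm align}(f)=\mathbb E\|f(X_1)-f(X_2)\|^2.$$
Call $f$ *exact* if $f_\sharp P=\nu$. Let $\mathcal L^\star$ be the infimum of $\mathcal L_{\rm align}$ over exact encoders. A *minimising sequence* is a sequence of exact encoders whose alignment losses tend to $\mathcal L^\star$.

When $\nu$ is supported in the ball of radius $R$, we also consider the objective of Jiao et al. (2025),
$$\mathcal L(f)=\mathcal L_{\rm align}(f)+\lambda\,\mathcal W(f_\sharp P,\nu),\qquad \|f\|\le R,\tag{2}$$
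where $\mathcal W$ is the first-order Mallows–Wasserstein distance. For $\lambda>8R$ the two formulations have the same infimum and the same minimisers (Appendix D).

### 2.3 Downstream inference

A *probe family* $\mathcal H$ specifies, for each $K$, a set of Borel classifiers $h:\mathbb R^m\to\{1,\ldots,K\}$ whose decision regions form a class of finite VC dimension. Examples are affine argmax rules, ReLU networks of bounded size, and nearest-neighbour rules with a bounded number of stored points. Set
$$\mathrm{Err}_{\mathcal H}(f)=\inf_{h\in\mathcal H}P\{h(f(x))\ne y(x)\},$$
and write $\mathrm{Err}_{\rm lin}$ for affine argmax rules.

**Definition 1 (Safe reference).** The law $\nu$ is *safe* if $\mathrm{Err}_{\rm lin}(f_n)\to0$ for every clean problem and every minimising sequence $(f_n)$.

### 2.4 Reference laws

Let $\mathrm{vol}_d$ denote $d$-dimensional Hausdorff measure.

**Definition 2 (Stratified law).** A law with finite second moment is *stratified* if
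$$\nu=\sum_{d=0}^m q_d\,\mathrm{vol}_d|_{M_d},\qquad 0<q_d<\infty,$$
for measurable densities $q_d$ and disjoint, possibly empty, sets $M_d$ of the following kinds.

- $M_0$ is finite.
- $M_1$ is the union of the interiors of finitely many *edges*. These are closed, $C^1$-embedded copies of $[0,1]$ or $[0,\infty)$ that meet only at endpoints.
- For $d\ge2$, $M_d$ is an embedded $C^1$ submanifold of dimension $d$, not necessarily closed or connected.

All references named in Section 1 are stratified.

**Definition 3 (Arc mixture).** A law is an *arc mixture* if $\nu=\sum_{j=1}^J(\gamma_j)_\sharp\mathrm{Leb}|_{[0,a_j]}$, where $a_j>0$, $\sum_ja_j=1$, and the real-analytic curves $\gamma_j:[0,a_j]\to\mathbb R^m$ satisfy:

(a) $\|\gamma_j(s)-\gamma_j(t)\|^2=\psi_j(|s-t|)$ for a strictly increasing function $\psi_j$;

(b) for $j\ne l$, $\|\gamma_j(s)-\gamma_l(t)\|$ does not depend on $(s,t)$.

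The uniform law on a segment is an arc mixture. A spherical example with $K'$ components in $\mathbb R^{2K'}$ is the law of
$$R\,(\cos\Theta\;e_{2C-1}+\sin\Theta\;e_{2C}),\qquad \Theta\sim\mathrm{Unif}[-\epsilon,\epsilon],\quad 0<\epsilon\le\pi/2,\tag{3}$$
where $C\in\{1,\ldots,K'\}$ is independent of $\Theta$ and has arbitrary positive probabilities. This keeps the orthogonal centres of Jiao et al. (2025), but perturbs each centre along one direction of its own.

## 3 THEORETICAL GUARANTEES

### 3.1 The safe references

**Theorem 1 (Classification).** *For a stratified law $\nu$, the following are equivalent.*

*(a) $\nu$ is an arc mixture.*

*(b) $\nu$ is safe.*

*(c) For some probe family $\mathcal H$, every clean problem has at least one minimising sequence with $\mathrm{Err}_{\mathcal H}(f_n)\to0$.*

Thus the uniform law on a half-circle is safe. A full circle, a bent segment, two parallel segments and a non-uniform density on a segment are not. Definition 3(b) implies that chords of different arcs are orthogonal, so a safe reference with several components must use orthogonal directions.

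The implication (c)$\Rightarrow$(a) has three parts. A minimax argument converts (c) into a random $\nu$-preserving map that separates any given partition without increasing within-class distances in mean square. The area formula shows that this map is infinitesimally isometric. Suitable partitions then exclude every geometry outside Definition 3. Appendices A–C give the details.

### 3.2 Failure of the standard references

**Theorem 2 (Worst-case error).** *Let $\nu$ be stratified, let $\mathcal H$ be a probe family, and let $0\le e<\{1-\nu(M_1)\}/2$. There is a clean two-class problem in which $\mathcal L^\star$ is attained and every minimising sequence satisfies*
$$\liminf_n\mathrm{Err}_{\mathcal H}(f_n)>e.$$
*If $\nu$ is supported in the ball of radius $R$ and $\lambda>0$ is given, the problem can be chosen so that every minimiser of (2) also has error greater than $e$.*

We have $\nu(M_1)=0$ for the Gaussian when $m\ge2$. The same holds when $m\ge3$ for the sphere and for the cluster references of Jiao et al. (2025, 2026), with any number of components and any spread in $[0,1)$. For all of these, $e$ may be arbitrarily close to $1/2$.

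**Remark 1 (Moment matching succeeds on the same problems).** Replace $f_\sharp P=\nu$ by the constraints $\mathbb Ef=0$ and $\mathbb Eff^\top=I$. In a clean two-class problem, the standardised class indicator $u$ has zero alignment loss. Rotate $f$ so that $f_2,\ldots,f_m$ are uncorrelated with $u$, and replace $f_1$ by $u$. The constraints are preserved. By (1), the loss falls by at least $2\kappa p_{\min}\{1-(\mathbb Ef_1u)^2\}$, where $p_{\min}$ is the smaller class probability. Near-optimal encoders therefore have linear-probe error near zero. The failure in Theorem 2 is caused by prescribing the whole law.

### 3.3 Population guarantee for arc mixtures

For an arc mixture, let $r-1$ be the largest order of a zero of any $\psi_j'$ on $[0,a_j]$. For a segment and for (3), $r=2$.

**Theorem 3 (Transfer bound).** *Let $\nu$ be an arc mixture supported in the ball of radius $R$, and let $\lambda\ge16R$. In every $K$-class problem with overlap $\kappa$, every encoder with $\|f\|\le R$ satisfies*
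$$\mathrm{Err}_{\rm lin}(f)\le C\left\{\frac{\mathcal L(f)-\inf\mathcal L+\alpha}{\kappa}\right\}^{1/(r+2)},$$
*where $C$ depends only on $\nu$, $R$ and $K$.*

The proof compares $f$ with an encoder that sorts the classes along each arc. The resulting gain in alignment controls how much the classes were interleaved. Several classes may share one arc, so (3) needs no relation between $K'$ and $K$. The overlap condition (1) is used in place of the $(\sigma,\delta)$-augmentation condition of Jiao et al. (2025).

## 4 EXPLICIT EXAMPLES

The problems in Theorem 2 come from a minimax argument, and their overlap may be small. Failure also occurs with constant overlap.

**Proposition 1.** *There are clean two-class problems with overlap $1/2$ and the following properties.*

*(a) For the uniform reference on $K'$ orthonormal vectors, the class probabilities are $0.6$ and $0.4$, and every measurable classifier of every exact minimiser has error at least $0.4-10/K'$.*

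*(b) For the reference $N(0,I_m)$, the classes are balanced and every exact minimiser has $\mathrm{Err}_{\rm lin}\ge1/2-O(m^{-1/4})$.*

At $K'=384$, the error in (a) exceeds $0.37$, whereas a constant prediction has error $0.4$. Appendix E gives the constructions.

## 5 DISCUSSION

When the reference is chosen independently of the task, a universal transfer guarantee requires that classes can be separated within it at no cost in alignment. Theorem 1 shows that only arc mixtures have this property. The design (3) obtains it by a small change to an existing reference.

The results have several limits. They concern population objectives, unrestricted measurable encoders, and probes applied to the matched representation itself. They do not address optimisation, domain shift, or the backbone features that precede a projection head. The necessity proof does not cover non-stratified laws such as fractal measures. We do not claim that the exponent in Theorem 3 is sharp, and we have not tested (3) empirically.

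## REFERENCES

Alon, N., Karp, R. M., Peleg, D. and West, D. (1995). A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.*, 24, 78–100.

Assran, M. et al. (2022). The hidden uniform cluster prior in self-supervised learning. arXiv:2210.07277.

Balestriero, R. and LeCun, Y. (2025). LeJEPA: provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544.

Basso, G., Creutz, P. and Soultanis, E. (2022). Filling minimality and Lipschitz-volume rigidity of convex bodies among integral current spaces. arXiv:2209.12545.

Burago, D., Burago, Y. and Ivanov, S. (2001). *A Course in Metric Geometry*. AMS.

Das, R. and Chaudhari, P. (2026). LeJEPA features are not isotropic, and should not be. arXiv:2611.31216.

Díaz, J., Petit, J. and Serna, M. (2002). A survey of graph layout problems. *ACM Comput. Surv.*, 34, 313–356.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.*, 6, 899–929.

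Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

HaoChen, J. Z., Wei, C., Gaidon, A. and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. arXiv:2106.04156.

Jiao, Y., Ma, W., Sun, D., Wang, H. and Wang, Y. (2025). Bringing generative learning to representation learning: self-supervised transfer learning as distribution matching. arXiv:2502.14424.

Jiao, Y., Ma, W., Qi, H. and Sun, D. (2026). Learning a flow to self-supervised representations. arXiv:2609.29350.

Klindt, D., LeCun, Y. and Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.

Nicollier, L. et al. (2026a). SPHERE-JEPA: spherical prediction with homogeneous embeddings. arXiv:2605.26900.

Nicollier, L. et al. (2026b). Beyond Gaussian worlds: latent geometry matters for JEPAs. arXiv:2609.21656.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*, 8, 171–176.

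von Neumann, J. and Schoenberg, I. J. (1941). Fourier integrals and metric geometry. *Trans. Amer. Math. Soc.*, 50, 226–251.

Wang, T. and Isola, P. (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*.

Xu, A. (2026). Good views are not enough: global counterexamples for Gaussian-regularized JEPAs. arXiv:2611.12137.

## APPENDIX A: Duality and rigidity

We use the following standard results.

- A VC class is totally bounded in $L^1$ of any probability measure (Dudley, 1978).
- For a separately affine and continuous function on a product of two convex sets, the first compact, the minimum over the first and the supremum over the second commute (Sion, 1958).
- A 1-Lipschitz map from a subset of a Hilbert space to a Hilbert space has a 1-Lipschitz extension to the whole space (Kirszbraun's theorem).
- Off a null set, the domain of a $W^{1,2}_{\rm loc}$ map is a countable union of sets on which the map is Lipschitz. The area formula holds on this union with the weak differential (Evans and Gariepy, 1992, Chapters 3 and 6).
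- A surjective 1-Lipschitz self-map of a compact metric space is an isometry (Burago et al., 2001, Section 1.6).

### A.1 Test problems

Fix Borel functions $\eta_1,\ldots,\eta_K\ge0$ on $\mathbb R^m$ with sum one. Let $x=(z,k)$ have law $\mu(dz,k)=\eta_k(z)\nu(dz)$. A *weight* is a symmetric Borel function $w(x,x')\in[0,1]$ that vanishes when $k\ne k'$.

A view is $(x,\xi)$, where $x\sim\mu$ and $\xi$ is independent and uniform on $[0,1]$. Its label is $k$. To generate a source observation, draw independent views $V,V'$. Keep $(V,V')$ with probability $w(x,x')$, and otherwise keep $(V,V)$. An augmentation returns one of the two coordinates, chosen uniformly.

By symmetry, each augmented view has law $P=\mu\otimes\mathrm{Leb}$. Off the diagonal, the pair has law $\frac12w\,P\otimes P$. If $w$ is bounded away from zero on equal-label pairs, the problem is clean, and we call it a *test problem*.

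Let $\mathcal C$ be the weakly compact set of couplings $\pi(dx,du)$ of $\mu$ and $\nu$. Every exact encoder induces such a coupling. Because of $\xi$, every coupling arises in this way. Twice the alignment loss and the probe error are, respectively,
$$\mathcal E_w(\pi)=\iint w(x,x')\|u-u'\|^2\,d\pi\,d\pi,\qquad \mathrm{err}(\pi)=\inf_{h\in\mathcal H}\pi\{h(u)\ne k\}.$$

Both are continuous on $\mathcal C$. Indeed, the marginals are fixed, so truncating $\|u-u'\|^2$ and approximating $w$ and $\mathbf 1\{h\neq k\}$ in $L^1$ by bounded continuous functions causes errors that are uniform in $\pi$. Total boundedness reduces $\mathcal H$ to a finite set, again with uniform error. In particular, $\mathcal L^\star$ is attained.

**Lemma 1 (Duality).** *Fix $\eta$, and suppose every test problem has a minimising sequence with $\liminf\mathrm{Err}_{\mathcal H}\le e$. Then there are random maps $T_1,\ldots,T_K:\mathbb R^m\to\mathbb R^m$ such that*
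$$\mathbb E\|T_k(z)-T_k(z')\|^2\le\|z-z'\|^2\quad\text{for all }z,z',k,\tag{4}$$
*and, almost surely, the measures $\nu_k=(T_k)_\sharp(\eta_k\nu)$ satisfy*
$$\sum_k\nu_k=\nu,\tag{5}$$
$$\inf_{h\in\mathcal H}\sum_k\nu_k\{h\ne k\}\le e.\tag{6}$$

*Proof.* Let $\mathcal G=\{\pi\in\mathcal C:\mathrm{err}(\pi)\le e\}$, a compact set, and let $\pi_0$ be the coupling with $u=z$. For each test problem, a subsequential limit of the given sequence is a $\pi\in\mathcal G$ with $\mathcal E_w(\pi)\le\mathcal E_w(\pi_0)$. By uniform approximation of $w$ and compactness, such a $\pi$ exists for every weight. Apply the minimax theorem to probability measures on $\mathcal G$ and to weights. It gives a random $\pi\in\mathcal G$ with $\mathbb E\,\mathcal E_w(\pi)\le\mathcal E_w(\pi_0)$ for all $w$.

Let $T_k(z)$ and $v_k(z)$ be jointly measurable versions of the mean and total variance of $u$ given $(z,k)$ under $\pi$. Since $w$ may be any symmetric indicator of equal-label pairs,
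$$\mathbb E\|T_k(z)-T_k(z')\|^2+\mathbb Ev_k(z)+\mathbb Ev_k(z')\le\|z-z'\|^2$$
for $(\eta_k\nu)^{\otimes2}$-almost every pair. Letting $z'\to z$ gives $\mathbb Ev_k(z)=0$ for almost every $z$. Thus $u=T_k(z)$ under $\pi$, almost surely, which proves (5) and (6).

Regard $T_k(z)$ as an element of the separable Hilbert space $L^2$ of random vectors. Inequality (4) is a closed condition, so it holds on the support of the image of $\eta_k\nu$ under $z\mapsto(z,T_k(z))$. That support is therefore the graph of a 1-Lipschitz map. Kirszbraun's theorem extends it to $\mathbb R^m$. ∎

### A.2 Infinitesimal rigidity

**Lemma 2.** *Let $\nu$ be stratified, and let each $\eta_k$ be an indicator off $M_0$. Suppose (4) holds on $\operatorname{supp}\nu$ and (5) holds almost surely. Write $T=T_k$ where $\eta_k=1$. Then, almost surely:*

*(a) for every $d$ and $k$, $T_k$ sends $\eta_k\nu$-almost every point of $M_d$ into $M_d$;*

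*(b) for $d\ge1$, the differential of $T$ is a linear isometry almost everywhere on $M_d$. Moreover, $T$ is injective on a subset of $M_d$ of full measure and preserves $\mathrm{vol}_d$.*

*Proof.* In any chart of $M_d$ with $d\ge1$, $T_k$ is locally Lipschitz into $L^2$. Difference quotients and Fubini's theorem show that its paths are in $W^{1,2}_{\rm loc}$. They also give $\mathbb E\|\nabla T_k\|_F^2\le d$ almost everywhere, for the tangential differential.

A full-measure subset of $M_d$ therefore has an image of $\sigma$-finite $\mathrm{vol}_d$-measure. The same is trivially true for $d=0$. Such an image is null in every higher stratum, so by (5) almost all of $M_d$ goes into $M_0\cup\cdots\cup M_d$. Comparing masses, by induction on $d$, gives (a).

Fix $d\ge1$ and write $q=q_d$. By (5) and the area formula, the Jacobian is positive almost everywhere and
$$q(u)=\sum_{z:\,T(z)=u}\frac{q(z)}{\operatorname{Jac}T(z)}\quad\text{for almost every }u\in M_d,\tag{7}$$
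where $z$ ranges over a set of full measure. Put $g=\log q-\log q\circ T$. Applying $\log s\le(s^2-1)/2$ to the singular values of $\nabla T$ gives
$$g\le\log\operatorname{Jac}T\le\tfrac12(\|\nabla T\|_F^2-d).\tag{8}$$
In particular, $g^+$ is $\nu$-integrable on $M_d$, almost surely.

Define $g_N$ as $g$, but with $\log q$ truncated at $\pm N$. Then $g_N\le g^+$, and $\int_{M_d}g_N\,d\nu=0$ because $T$ preserves $\nu|_{M_d}$. Fatou's lemma gives $\int_{M_d}g\,d\nu\ge0$. The expected integral of the right-hand side of (8) is at most zero, so both inequalities in (8) are equalities almost everywhere. Hence all singular values equal one and $q\circ T=q$. The sum in (7) then has exactly one term, which proves (b). ∎

### A.3 Generic masses

Let $(b_{kj})$ be an array of positive numbers with column sums $a_1,\ldots,a_J$. Call it *generic* if every set of entries whose sum equals some $a_l$ is a union of whole columns. Almost every array with these column sums is generic.

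Suppose the entries of a generic array are distributed among $J$ bins, with bin $l$ receiving total $a_l$. Each bin then receives a nonempty union of columns, and hence exactly one column.

## APPENDIX B: Proof of Theorem 2

Suppose that no two-class test problem has the first stated property. Then Lemma 1 applies to every $\eta$. We construct a sequence of partitions that contradicts (6).

*Step 1 (Frames).* For $d\ge2$, define the frame $\Lambda=(-1,1)^d\setminus[-a,a]^d$, where $a^d=1/2$. It is open and connected, and has half the volume of its solid cube $(-1,1)^d$.

Two disjoint congruent frames have disjoint solid cubes. To see this, note that each frame lies either in the cavity of the other or outside its solid cube. The first option is excluded by comparing diameters. The first solid cube therefore misses the second frame. It is connected and too large for that frame's cavity, so it lies outside the second solid cube.

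*Step 2 (Partitions).* For each $n$ and $d\ge2$, choose $s_n\le1/n$ and finitely many $C^1$ maps $\phi_i:(-1,1)^d\to M_d$ with disjoint images. We require that each $\phi_i/s_n$ be $(1+1/n)$-bi-Lipschitz, and that $\bigcup_i\phi_i(\Lambda)$ have mass within $1/n$ of $\nu(M_d)/2$. To obtain them, cover nearly all of the mass by finitely many disjoint, nearly isometric charts, and place a sufficiently fine grid in each.

Assign these frames to class 1 and the rest of $M_d$ to class 2. Assign $M_1$ to class 1. Split each atom between the classes in proportions within $1/n$ of $1/2$, so that the resulting array is generic.

Choose a realisation $T^n$ satisfying (5), (6) and the conclusions of Lemma 2. By Section A.3, the two parts of each atom stay together and the atoms are permuted. Every classifier therefore has error at least $(1/2-1/n)\nu(M_0)$ on $M_0$. On $M_d$ with $d\ge2$, the measure $\nu_1$ is the restriction of $\nu$ to a set $B_n$.

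*Step 3 (The frames cannot pack more densely).* Fix $u\in M_d$ and $t>0$. After translation by $-u$ and dilation by $1/s_n$, the manifold converges in $C^1$ on bounded sets to its tangent space, which we identify with $\mathbb R^d$.

By Lemma 2, the maps $(T^n\circ\phi_i-u)/s_n$ have locally $(1+1/n)$-Lipschitz versions on $\Lambda$. Their images have diameter at most a constant $C_d$. Since $T^n$ preserves volume, only boundedly many of these images meet $B(0,t)$. Along a further subsequence of any subsequence, those maps converge uniformly to locally 1-Lipschitz maps $S_1,\ldots,S_N:\Lambda\to\mathbb R^d$ with
$$\sum_i(S_i)_\sharp\mathrm{Leb}|_\Lambda\le\mathrm{Leb}.$$

Each $S_i$ sends a closed ball in $\Lambda$ into a closed ball of the same radius. The last inequality forces it to be onto, so $S_i$ is an isometry on that ball. Since $\Lambda$ is connected, $S_i$ is a rigid motion. The frames $S_i(\Lambda)$ are disjoint, so by Step 1 their solid cubes are disjoint subsets of $B(0,t+C_d)$. Consequently,
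$$\limsup_n\frac{\mathrm{vol}_d\{B_n\cap B(u,ts_n)\}}{\mathrm{Leb}\{B(0,ts_n)\}}\le\frac12\Big(1+\frac{C_d}{t}\Big)^d.$$

*Step 4 (Probe error).* Integrate the last bound over $u$ against a nonnegative continuous function with compact support in $M_d$. Apply Fubini's theorem and Fatou's lemma, and let $t\to\infty$. This shows that every weak-star limit of $\mathbf 1_{B_n}$ is at most $1/2$. Since $\nu(B_n)\to\nu(M_d)/2$, the limit equals $1/2$.

The error of any fixed classifier on $M_d$ thus tends to $\nu(M_d)/2$. By total boundedness, the convergence is uniform over $\mathcal H$. Summing over strata in (6) gives $e\ge\{1-\nu(M_1)\}/2$, a contradiction.

*Step 5 (The penalised objective).* Multiply the weight of the resulting test problem by $\theta\in(0,1]$ with $4\theta R<\lambda$. The exact minimisers are unchanged. The alignment loss becomes $4\theta R$-Lipschitz in $L^1(P)$ on encoders bounded by $R$. The rounding in Step 1 of Appendix D then gives
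$$\mathcal L(f)\ge\mathcal L^\star+(\lambda-4\theta R)\,\mathcal W(f_\sharp P,\nu).$$
Every minimiser of (2) is therefore an exact minimiser. ∎

## APPENDIX C: Proof of Theorem 1

Theorem 3 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Assume (c). Theorem 2 gives $\nu(M_1)=1$. Thus $\Sigma=\operatorname{supp}\nu$ is a graph with finitely many edges, and $\nu$ is equivalent to length on it. Let $\Sigma_1,\ldots,\Sigma_J$ be its connected components, with masses $a_1,\ldots,a_J$.

### C.1 Sorting a partition

**Lemma 3.** *Let $A_1,\ldots,A_K$ be a Borel partition of $\Sigma$ into sets of positive mass. There are random continuous maps $T_k:\Sigma\to\Sigma$ that satisfy (4) on $\Sigma$ and (5) with $\eta_k=\mathbf 1_{A_k}$, and whose images $T_k(\Sigma)$ have pairwise null intersections.*

*Proof.* First apply Lemma 1 with $e=0$ and $\eta_k=(1-\delta)\mathbf 1_{A_k}+\delta/K$. By (4), $T_k$ has a continuous version that is locally absolutely continuous along edges, with $\mathbb E\|T_k'\|^2\le1$. It takes values in $\Sigma$ by (5).

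Such a map sends null sets to null sets. Since $\eta_k>0$, it follows that $\nu|_{T_k(\Sigma)}\ll\nu_k$. By (6), the $\nu_k$ are mutually singular. The images therefore have null intersections.

Now let $\delta\to0$. By (4) and (5), $\mathbb E\|T_k(z)\|^2$ remains bounded for each fixed $z$. Together with the derivative bound, this gives tightness for locally uniform convergence. Pass to a subsequence and use Skorokhod's representation. Properties (4) and (5) pass to the limit by Fatou's lemma and dominated convergence.

A connected subset of $\Sigma$ meets an edge in at most two intervals. If two limiting images overlapped in positive length, both would contain a compact interval $I$ inside an edge. The corresponding approximating images meet that edge in at most $2J$ intervals each and approach every point of $I$. Both would then cover all but $o(1)$ of $I$, which is impossible. ∎

Below, each $A_k$ is a finite union of sub-arcs, and the array $b_{kj}=\nu(A_k\cap\Sigma_j)$ is generic. Components not mentioned in a construction are split so as to achieve this. We use three consequences.

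**(P1)** By continuity and Section A.3, there is a random permutation $\sigma$ with $a_{\sigma(j)}=a_j$ and $T_k(\Sigma_j)\subseteq\Sigma_{\sigma(j)}$ for all $k$. The sets $T_k(\Sigma_j)$ are connected and have null overlaps. Each has mass at least $b_{kj}$, and hence exactly $b_{kj}$.

**(P2)** By Lemma 2, $T_k$ has unit speed on every sub-arc of $A_k$ and preserves its length and mass. Disjoint sub-arcs have images with null intersection. In particular, $T_k$ is locally injective on such a sub-arc, because a short closed path in a graph covers its image twice.

**(P3)** Let $\varphi(x)=1-e^{-x}$. Suppose $Y_i\ge0$, $\mathbb EY_i\le x_i$, and $\sum_i\varphi(Y_i)\ge\sum_i\varphi(x_i)$ almost surely. Since $\varphi$ is strictly concave and increasing, Jensen's inequality gives $Y_i=x_i$ almost surely. The same holds almost everywhere with integrals in place of sums.

### C.2 The geometry of the support

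*Step 1 (No branch points).* Suppose $\Sigma$ has a branch point, that is, a point of degree at least three. Call the components of $\Sigma$ minus its branch points *chains*. Take $K=2$. Let $A_1$ contain a neighbourhood of every branch point and have less mass than every chain.

By (P2), $T_1$ sends distinct half-edges at branch points to distinct half-edges. It therefore sends branch points to branch points and permutes the finite set of their half-edges. Hence $T_1(\Sigma)$ contains a neighbourhood of every branch point.

By (P1), each $T_2(\Sigma_j)$ then lies in a single chain. A component with a branch point has at least two chains, so class 2 misses more than $\nu(A_1)$ of its mass. This contradicts (P1). Every component is thus an interval or a circle, topologically.

*Step 2 (No circles).* Suppose $\Sigma_j$ is a circle of length $L$. Take $K=2$, and let $A_2\cap\Sigma_j$ be an arc of length $\ell<L/2$. By (P1), $T_1(\Sigma_j)$ is an interval. By (P2), the endpoints of the long arc are sent to points at path distance $L-\ell$ within that interval. The image of the short arc under $T_1$ joins the same two points within the interval. By (4), its expected length is at most $\ell<L-\ell$, a contradiction.

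Parametrise each component by mass, as $\gamma_j:(0,a_j)\to\Sigma_j$, and put $D_j(s,t)=\|\gamma_j(s)-\gamma_j(t)\|^2$. In these coordinates, (P2) says that $T_k$ has the form $s\mapsto\pm s+c$ on each interval of $A_k$.

*Step 3 (Local translation invariance).* Fix $l$ and $t\in(0,a_l)$. Let $E$ be the set of pairs $(j,t')$ for which there are $\delta>0$ and a sign $\varsigma$ with
$$D_j(t'+\varsigma u,\,t'+\varsigma v)=D_l(t+u,\,t+v)\qquad\text{for }|u|,|v|\le\delta.$$
We claim that $E$ is uncountable. Suppose it is countable.

For each component, choose a list of at least three positive lengths that sum to its mass, all smaller than $\min(t,a_l-t)$. Almost every such choice has two further properties. First, no nonempty proper subsum of a list lies in the countable set
$$\{t\}\cup\{t\pm t',\ t\pm(a_j-t'):(j,t')\in E\}.\tag{9}$$
Second, taking any one entry from each list as the first row gives a generic two-row array.

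A *layout* assigns the lists bijectively to components of the corresponding masses, and places their pieces in some order and orientation. There are finitely many layouts. Choose one that minimises
$$\sum_j\ \sum_{\text{pieces }I\text{ on }\Sigma_j}\ \iint_{I\times I}\varphi(D_j(s,s'))\,ds\,ds'.$$
In this layout, $t$ lies in a piece $[x,x']$ of $\Sigma_l$ with $0<x<t<x'<a_l$. Let $A_1$ consist of this piece and one piece from every other component, and let $A_2$ be the rest.

The maps of Lemma 3 produce a random new layout. By (4), minimality and (P3), they preserve all distances within each piece, almost surely. The image $t'$ of $t$ therefore satisfies $(\sigma(l),t')\in E$. By (P1), the two classes occupy complementary intervals of $\Sigma_{\sigma(l)}$, so $[x,x']$ is sent to an end. Hence $t'$ or $a_{\sigma(l)}-t'$ equals $t-x$ or $x'-t$. This puts $x$ or $x'$ in the set (9), a contradiction. The claim follows.

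Since $E$ is uncountable, infinitely many of its members share the same $j$, sign and rational $\delta$. Comparing two nearby members gives arbitrarily small $c\ne0$ such that
$$D_l(s+c,s'+c)=D_l(s,s')$$
whenever all four arguments lie in $[t-\delta,t+\delta]$. By iteration and continuity, this identity holds for every $c$ on that window.

*Step 4 (Analyticity).* Work on a compact subinterval of $(0,a_l)$, and let $\gamma^\varepsilon$ be a mollification of $\gamma_l$ at a small scale $\varepsilon$. Each derivative of $\gamma^\varepsilon$ at $t$ is a fixed integral combination of increments of $\gamma_l$ near $t$. By Step 3, compactness and polarisation, the Gram matrix of its first $m+1$ derivatives does not depend on $t$.

This matrix is singular, so $\sum_{i=1}^{m+1}c_i^\varepsilon(\gamma^\varepsilon)^{(i)}=0$ for some unit vector $c^\varepsilon$. Letting $\varepsilon\to0$ along a subsequence shows that $\gamma_l$ solves a nontrivial constant-coefficient differential equation in the sense of distributions.

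Thus $\gamma_l$ is the restriction of an entire function, and $\Sigma_l=\gamma_l([0,a_l])$ is a compact arc. By analytic continuation, $D_l(s,t)=\psi_l(s-t)$ for an even entire function $\psi_l$. The curve is injective and has constant nonzero speed. Hence there are positive constants with
$$c\,h^2\le\psi_l(h)\le C\,h^2\qquad(0\le h\le a_l).\tag{10}$$

*Step 5 (Monotonicity).* Take $K=2$ and $A_1=\bigcup_j\gamma_j([0,h_j])$, with generic $h_j$. For small $u$, (4) gives $\mathbb E\psi_{\sigma(j)}(u)\le\psi_j(u)$. Since $\sigma$ is a permutation, (P3) and analyticity give $\psi_{\sigma(j)}=\psi_j$ almost surely.

Fix $j$, write $h=h_j$, and suppose $\psi_j'(h)<0$. By (P1), $T_1$ maps all of $\Sigma_j$ into the image of $[0,h]$. For $t>h$, let $\zeta\in[0,h]$ be the parameter distance between the images of $t$ and $h$. By (4) and (10), $\mathbb E\zeta^2=O((t-h)^2)$. The images of $t$ and $0$ are at parameter distance $h-\zeta$. Since $\psi_j'(h)<0$, Taylor's theorem gives
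$$\psi_j(t)\ge\mathbb E\psi_j(h-\zeta)\ge\psi_j(h)-O((t-h)^2).$$
Letting $t\downarrow h$ contradicts $\psi_j'(h)<0$. Thus $\psi_j'\ge0$ almost everywhere. As $\psi_j$ is analytic and nonconstant, it is strictly increasing. This proves Definition 3(a).

*Step 6 (Equidistance).* For $j\ne l$, put $D_{jl}(s,t)=\|\gamma_j(s)-\gamma_l(t)\|^2$ and $\rho_{jl}=\min D_{jl}$. If $(z,z')$ is a closest pair of $\Sigma_j$ and $\Sigma_l$, then
$$\rho_{\sigma(j)\sigma(l)}\le\|T_k(z)-T_k(z')\|^2,\qquad\mathbb E\|T_k(z)-T_k(z')\|^2\le\rho_{jl}.$$
Summing over $(j,l)$ shows that the first inequality is almost surely an equality. Apply this to a countable dense set of closest pairs and use continuity. Almost surely, every $T_k$ sends all closest pairs to closest pairs.

Write $I_{kj}$ for the parameter interval of $T_k(\Sigma_j)$. For fixed $j$, these intervals tile $\Sigma_{\sigma(j)}$, and each contains a point belonging to a closest pair with $\Sigma_{\sigma(l)}$. Take $K$ large and all $b_{kj}$ small. By compactness, every point of every component belongs to a closest pair with every other component.

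Call $(j,l)$ *flat* if $D_{jl}$ is constant. If $(j,l)$ is flat, then $D_{\sigma(j)\sigma(l)}$ is constant on $I_{kj}\times I_{kl}$, and hence everywhere. So $\sigma$ permutes the flat pairs, and therefore also the non-flat pairs.

For a non-flat pair, analyticity gives a finite factorisation
$$D_{jl}(s,t)-\rho_{jl}=H_{jl}(s,t)\prod_i(t-t_i)^{n_i},$$
where $H_{jl}$ is analytic and $H_{jl}(\cdot,t)\not\equiv0$ for every $t\in[0,a_l]$. Let $N$ bound the number of points $t_i$ over all non-flat pairs.

Suppose $(j,l)$ is non-flat. Take $K=2N+2$. Give each of the first $2N+1$ classes mass at least $a_j/(2K)$ on $\Sigma_j$ and at most $\varepsilon$ on $\Sigma_l$. Fix a realisation, and put $(j',l')=(\sigma(j),\sigma(l))$, a non-flat pair.

Each of its points $t_i$ lies in at most two of the intervals $I_{kl}$. So for some $k\le2N+1$, the interval $I_{kl}$ contains none of them. Because $T_k$ preserves closest pairs, every $s\in I_{kj}$ has some $t\in I_{kl}$ with $H_{j'l'}(s,t)=0$.

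Let $\varepsilon\to0$ along a subsequence on which $(j',l')$ is fixed and both intervals converge. The first limit has positive length, and the second is a point $t^\ast$. Thus $H_{j'l'}(\cdot,t^\ast)$ vanishes on an interval, a contradiction. All pairs are flat, which proves Definition 3(b). ∎

## APPENDIX D: Proof of Theorem 3

Constants $c,C>0$ depend only on $\nu$, $R$ and $K$.

*Step 1 (Rounding to an exact encoder).* This step applies to any $\nu$ supported in the ball of radius $R$. Write $W=\mathcal W(f_\sharp P,\nu)$. Approximate $f$ uniformly within $\delta/2$ by a finitely valued map, and couple the law of that map optimally with $\nu$. Since $P$ is atomless, the conditional law on each level set can be realised by a measurable map. This gives an exact encoder $\tilde f$ with $\mathbb E\|f-\tilde f\|\le W+\delta$.

On encoders bounded by $R$, the alignment loss is $8R$-Lipschitz in $L^1(P)$. Hence
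$$\mathcal L(f)\ge\mathcal L^\star+(\lambda-8R)W.$$
For $\lambda>8R$, it follows that $\inf\mathcal L=\mathcal L^\star$ and that minimisers of (2) are exact.

Put $\Delta=\mathcal L(f)-\mathcal L^\star$. Choose $\tau\in(0,1]$ with $\kappa\tau^{r+2}>\Delta+\alpha$; if there is none, the theorem is trivial. For small $\delta$, the condition $\lambda\ge16R$ gives
$$\mathcal L_{\rm align}(\tilde f)-\mathcal L^\star\le C\kappa\tau^{r+2},\qquad\mathbb E\|f-\tilde f\|\le C\tau^{r+2}.\tag{11}$$

*Step 2 (Sorting along each arc).* Define
$$F_{kj}(s)=P\{y=k,\ \tilde f\in\gamma_j([0,s])\},\qquad G_{kj}(s)=s-F_{kj}(s),\qquad b_{kj}=F_{kj}(a_j).$$
Both functions are continuous and nondecreasing, and $G_{kj}$ counts the mass of the other classes. When $y(x)=k$ and $\tilde f(x)=\gamma_j(s)$, set
$$g(x)=\gamma_j\Big(\sum_{k'<k}b_{k'j}+F_{kj}(s)\Big).$$
By the probability integral transform, $g$ is exact.

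The definition of $r$ gives $\psi_j(h+u)-\psi_j(h)\ge cu^r$ for $0\le h\le h+u\le a_j$. Consider two views of class $k$.

- If they lie on different arcs, their distance is unchanged.
- If they lie at $s,s'$ on arc $j$, their parameter distance falls by $|G_{kj}(s)-G_{kj}(s')|$.

For views of different classes, the squared distance rises by at most $4R^2$. Combining $\mathcal L_{\rm align}(g)\ge\mathcal L^\star$ with (1) and (11) yields
$$\sum_{k,j}\iint|G_{kj}(s)-G_{kj}(s')|^r\,dF_{kj}(s)\,dF_{kj}(s')\le C\tau^{r+2}.\tag{12}$$

*Step 3 (Each class is nearly an interval).* If $b_{kj}>2\tau$, let $I_{kj}$ be an interval of arc $j$ that leaves class-$k$ mass $\tau$ on each side. Let $u$ be the mass of the other classes in $I_{kj}$. Restricting (12) to the two tails gives $\tau^2u^r\le C\tau^{r+2}$, so $u\le C\tau$.

Two such intervals on one arc therefore overlap in length $O(\tau)$. Shorten them by $O(\tau)$ at each end to make them disjoint, and then enlarge them to cover the arc. This partitions each arc into $K$ possibly empty intervals, one for each class. The resulting rule has error at most $C\tau$ on $\tilde f$.

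*Step 4 (An affine probe).* Define the affine function $\ell_{j,t}(z)=\langle z-\gamma_j(t),\gamma_j'(t)\rangle$. Differentiating the identities of Definition 3 in $t$ shows that $\ell_{j,t}$ vanishes on every other arc, and that
$$\ell_{j,t}(\gamma_j(s))=\tfrac12\operatorname{sign}(s-t)\,\psi_j'(|s-t|).$$

Let $t_1\le\cdots\le t_{K-1}$ be the cut points on arc $j$. Add $\sum_{i'<i}\ell_{j,t_{i'}}$ to the score of the class that owns the $i$th interval, and do this for every arc. On arc $j$, successive scores increase up to the owner of the point and decrease afterwards. The affine argmax rule thus agrees almost everywhere with the rule of Step 3.

Outside a set of $\nu$-mass $C\tau$, the winning margin is at least $c\tau^{r-1}$. The scores are $C$-Lipschitz. By Markov's inequality and (11), the predictions from $f$ and $\tilde f$ differ with probability at most $C\tau+C\tau^{r+2}/\tau^{r-1}\le C\tau$.

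Hence $\mathrm{Err}_{\rm lin}(f)\le C\tau$. Letting $\tau$ decrease to $\{(\Delta+\alpha)/\kappa\}^{1/(r+2)}$ completes the proof. ∎

## APPENDIX E: Proof of Proposition 1

*(a)* Write $n=K'$. Divide class 1 into $n$ subclasses of mass $0.6/n$, and class 2 into $n$ subclasses of mass $0.4/n$. With probability $1/2$, choose a subclass according to its mass and draw both views independently from it. Otherwise do the same with a class.

For an exact encoder, let $v_i$ be its mean on subclass $i$, which has mass $\pi_i$. Let $\bar v_k$ be its mean on class $k$, which has mass $p_k$. These are probability vectors in the orthonormal basis, and
$$\mathcal L_{\rm align}=2-\sum_i\pi_i\|v_i\|^2-\sum_kp_k\|\bar v_k\|^2.$$
Sending one subclass of each class to each atom gives loss $1-1/n$. Every coordinate of $p_k\bar v_k$ is at most $1/n$, so the last sum is at most $2/n$. A minimiser therefore satisfies
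$$\sum_i\pi_i(1-\|v_i\|_\infty)\le\sum_i\pi_i(1-\|v_i\|^2)\le1/n.$$

At most ten subclasses of class 1 can have $\|v_i\|_\infty\le5/6$. Each of the others fills more than half of some atom. Class 2 is thus the minority on at least $n-10$ atoms, and has mass at least $0.4-10/n$ there. This is a lower bound on the error of every classifier.

*(b)* Take two classes of probability $1/2$. In class 1, the views are independent draws from the class. In class 2, they coincide with probability $1/2$ and are otherwise independent draws from the class.

For an exact encoder, put $\eta(u)=P(y=1\mid f=u)$ and $\beta=\mathbb E(f\mid y=1)=-\mathbb E(f\mid y=2)$. Then $\|\beta\|\le1$ and
$$\mathcal L_{\rm align}=m+\int\eta(u)\|u\|^2\,d\nu-\tfrac32\|\beta\|^2.$$
Let $B=\{\|u\|^2\le\rho\}$ have mass $1/2$. Comparing a minimiser with the choice $\eta=\mathbf 1_B$ gives
$$\int|\eta-\mathbf 1_B|\,\big|\|u\|^2-\rho\big|\,d\nu\le\tfrac32.$$
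The $\chi^2_m$ density is $O(m^{-1/2})$. Splitting the integral at $|\|u\|^2-\rho|=m^{1/4}$ gives $\int|\eta-\mathbf 1_B|\,d\nu=O(m^{-1/4})$.

For any unit vector $\theta$,
$$\nu(B\mid\theta^\top u=x)=\mathbb P(\chi^2_{m-1}\le\rho-x^2)=\tfrac12+O\{(1+x^2)m^{-1/2}\}.$$
Every half-space therefore predicts membership of $B$ with error $1/2-O(m^{-1/2})$. It predicts the label with error at least $1/2-O(m^{-1/4})$. ∎
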